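# A linear programming proof of the approximation theorem for stochastic 0–1 programs with known moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 0–1 linear programs whose constraints must hold with prescribed probabilities under every distribution on $\mathbb R^n$ having given moments up to order $k$. A theorem of Wagner states that, under interiority and compactness assumptions, semidefinite programs approximate the optimal value arbitrarily well. We give a short proof that needs neither assumption. It replaces his hierarchy by a sequence of linear programs, with coefficients algebraic over the data, whose values are lower bounds and reach the optimum after finitely many steps.

*Keywords:* Stochastic integer programming; Chance constraints; Moment problems; Linear programming hierarchies.

## 1. Introduction

Let $\mathbf a_1,\dots,\mathbf a_m$ be random vectors in $\mathbb R^n$, and let $J_k$ be the set of exponents $\kappa\in\mathbb Z_{\ge0}^n$ with $1\le\kappa_1+\dots+\kappa_n\le k$. Suppose that all we know of $\mathbf a_j$ is the list of moments $\sigma_{j\kappa}=\mathbb E[\mathbf a_j^\kappa]$, $\kappa\in J_k$. A probability distribution on $\mathbb R^n$ with these moments is *valid for $j$*. Given $\mathbf c\in\mathbb R^n$, $b_j\in\mathbb R$ and $p_j\in(0,1)$, put $H_j(\mathbf x)=\{\mathbf t\in\mathbb R^n:\mathbf t'\mathbf x\ge b_j\}$. The problem $\mathscr{MP}$ of Wagner [14] is

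$$Z_{\mathscr{MP}}=\min_{\mathbf x\in\{0,1\}^n}\{\mathbf c'\mathbf x:\ \mu(H_j(\mathbf x))\le p_j\text{ for all } j \text{ and all }\mu\text{ valid for }j\}.$$

We set $Z_{\mathscr{MP}}=+\infty$ if no $\mathbf x$ is feasible.

The main result of [14], Theorem 3.13 there, provides for each $\varepsilon>0$ a semidefinite program of value at least $Z_{\mathscr{MP}}-\varepsilon$. It assumes that certain moment vectors are interior points and that a lifted feasible set satisfies Putinar's compactness condition. Mere existence of a program with such a value would say little. The substance of the theorem and its Corollary 3.14 is that the programs are built from the data and give lower bounds increasing to $Z_{\mathscr{MP}}$. We prove the theorem in this strong sense.

### 1.1. Literature review

For $k\le2$, the inequalities of Markov and Chebyshev lead to linear and second order cone formulations [14, Section 2]. Zhang, Jiang and Shen [16] take the mean–covariance case further. For $k=2$, one may replace $\mathbf a_j$ by the scalar $\mathbf a_j'\mathbf x$ without losing information; see Popescu [8] and Yu et al. [15].

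For $k\ge3$, the argument of [14] makes the same replacement and then uses four tools. Strong duality for moment problems turns each chance constraint into polynomial inequalities. The representations of Bertsimas and Popescu [2] turn these into matrix inequalities. Sylvester's criterion turns those into inequalities on minors. Finally, Putinar's Positivstellensatz [9] gives convergence, as in Lasserre [4]. We know of no later proof of the theorem.

Our ingredients are classical. The reduction of moment problems to finitely supported distributions is due to Richter [10] and Rogosinski [11]. The specialization of real solutions to algebraic ones goes back to Artin [1] and Lang [3]. Products of the factors $x_i$ and $1-x_i$, and their exactness in degree $n$, come from Sherali and Adams [12]; see Lasserre [5] and Laurent [6] for the semidefinite counterpart. Closest in spirit are Mehrotra and Papp [7], who find worst-case distributions on a bounded support by linear programs over growing sets of scenarios, and Tian and Zeng [13], who use distributions directly as cuts, also for chance constraints.

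### 1.2. Contributions

Our proof rests on one observation: a lower bound only has to *exclude infeasible points*. An infeasible $\mathbf x$ is excluded by a single valid distribution, which can be taken to have finite support. Since there are finitely many $\mathbf x$, finitely many scenarios suffice for all of them. We make the scenario weights the variables of a Sherali–Adams certificate and write down an optimal solution.

None of the four tools above is needed. We use only separation of convex sets in finite dimension, the implicit function theorem and the primitive element theorem. The conclusion is also stronger: both assumptions disappear, the programs are linear, and convergence is finite. As in [14], each level has size polynomial in $m$ and $n$ when $k$ and the level are fixed, and no bound is given on the level required.

Our programs differ from those of [14], and some change is necessary. Passing to the scalar $\mathbf a_j'\mathbf x$ can lose information when $k=4$, and the hierarchy of [14] can then exceed $Z_{\mathscr{MP}}$. Our proof covers both $\mathscr{MP}$ and the scalar model which that hierarchy actually approximates.

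*Outline:* Section 2 contains the complete proof. The remaining sections are supplements. Section 3 treats the scalar model and shows that rational scenarios suffice under interiority assumptions. Section 4 gives an instance on which the two models differ.

## 2. Higher order moment knowledge

Fix any $k\ge1$. Let $\mathbb D$ be the subfield of $\mathbb R$ generated by the numbers $\sigma_{j\kappa}$, $b_j$ and $p_j$, and let $\mathbb A$ be the field of real numbers algebraic over $\mathbb D$. Both fields are countable. For rational data, $\mathbb A$ is the field of real algebraic numbers, whatever the instance.

### 2.1. Finitely supported distributions

The first two lemmas are known. We include their proofs to keep the argument self-contained.

**Lemma 2.1** (*Richter [10], Rogosinski [11]*). *If an integrable random vector $\mathbf Y$ lies in $S\subseteq\mathbb R^N$ almost surely, then $\mathbb E[\mathbf Y]$ is a convex combination of finitely many points of $S$.*

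**Proof.** Translate so that $\mathbb E[\mathbf Y]=0$ and use induction on $N$, the case $N=0$ being trivial. If $0\notin\operatorname{conv}S$, there is $\mathbf y\ne0$ with $\mathbf y'\mathbf s\ge0$ for all $\mathbf s\in S$. Since $\mathbb E[\mathbf y'\mathbf Y]=0$, the vector $\mathbf Y$ lies in $S\cap\mathbf y^\perp$ almost surely. By induction $0\in\operatorname{conv}(S\cap\mathbf y^\perp)$, a contradiction. □

The next lemma serves only to let us list the scenarios in advance.

**Lemma 2.2** (*Artin [1], Lang [3]*). *If a finite system of polynomial equations and weak or strict inequalities with coefficients in $\mathbb D$ has a real solution $\mathbf u$, then it has a solution with coordinates in $\mathbb A$.*

**Proof.** Write $\mathbb D(\mathbf u)=\mathbb D(\tau,\theta)$, where $\tau$ is a transcendence basis (possibly empty) and $\theta$ is a primitive element over $\mathbb D(\tau)$, with minimal polynomial $f(\tau,Y)$. Then $\mathbf u=\mathbf R(\tau,\theta)$ for a vector $\mathbf R$ of polynomials in $\mathbb D(\tau)[Y]$.

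The root $\theta$ is simple. By the implicit function theorem, $f$ therefore has real zeros $(\tilde\tau,\tilde\theta)$ arbitrarily near $(\tau,\theta)$ with $\tilde\tau$ rational. The point $\tilde{\mathbf u}=\mathbf R(\tilde\tau,\tilde\theta)$ has coordinates in $\mathbb A$ and is arbitrarily near $\mathbf u$.

Let $g$ be a polynomial of the system. If $g(\mathbf u)\ne0$, then $g(\tilde{\mathbf u})$ has the same sign by continuity. If $g(\mathbf u)=0$, then $g(\mathbf R(\tau,Y))=f(\tau,Y)h(\tau,Y)$ for some $h\in\mathbb D(\tau)[Y]$. This is a formal identity, because $\tau$ is algebraically independent, and its finitely many denominators do not vanish near $\tau$. Evaluating it at $(\tilde\tau,\tilde\theta)$ gives $g(\tilde{\mathbf u})=0$. □

Now fix $j$, a point $\mathbf x\in\{0,1\}^n$, and a polynomial map $\phi:\mathbb R^n\to\mathbb R^N$ with coefficients in $\mathbb D$. Call a distribution $\mu$ a *witness* if $\phi$ is $\mu$-integrable,

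$$\int\phi\,d\mu=0\qquad\text{and}\qquad\mu(H_j(\mathbf x))>p_j.$$

For $\mathscr{MP}$ we take $\phi(\mathbf t)=(\mathbf t^\kappa-\sigma_{j\kappa})_{\kappa\in J_k}$. Then $\mathbf x$ is infeasible exactly when it has a witness for some $j$.

**Lemma 2.3.** *If a witness exists, then there is one supported on finitely many points of $\mathbb A^n$.*

**Proof.** Let $\mathbf a$ be distributed according to a witness, and apply Lemma 2.1 to $(\phi(\mathbf a),1_{H_j(\mathbf x)}(\mathbf a))$. We obtain finitely many points $\mathbf t_i$, weights $\lambda_i$ and an index set $I$ such that

$$\lambda_i\ge0,\qquad\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\phi(\mathbf t_i)=0,\qquad\sum_{i\in I}\lambda_i>p_j,\qquad\mathbf t_i'\mathbf x\ge b_j\quad(i\in I).$$

Apply Lemma 2.2 to this system in the unknowns $\lambda_i,\mathbf t_i$. □

### 2.2. A finitely convergent approximation for $\mathscr{MP}$

Fix any enumeration of $\mathbb A^n$, and let $T_d$ consist of its first $d$ points. A *face* of $\{0,1\}^n$ is a set $F$ obtained by fixing the coordinates in $I_1$ to one and those in a disjoint set $I_0$ to zero. Its indicator function on $\{0,1\}^n$ is

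$$e_F(\mathbf x)=\prod_{i\in I_1}x_i\prod_{i\in I_0}(1-x_i).$$

Let $\mathscr F_d$ be the set of faces with at most $d$ fixed coordinates. Put $\chi_{Fj}(\mathbf t)=1$ if $\mathbf t\in H_j(\mathbf x)$ for every $\mathbf x\in F$, that is, if

$$\sum_{i\in I_1}t_i+\sum_{i\notin I_0\cup I_1}\min(t_i,0)\ge b_j,$$

and put $\chi_{Fj}(\mathbf t)=0$ otherwise.

For $d\ge1$, let $Z(d)$ be the supremum of $z$ over the variables $z\in\mathbb R$, $s_F\ge0$ and $w_{Fj\mathbf t}\ge0$, subject to

$$\sum_{\mathbf t\in T_d}w_{Fj\mathbf t}\,(\mathbf t^\kappa-\sigma_{j\kappa})=0,\qquad F\in\mathscr F_d,\quad j=1,\dots,m,\quad\kappa\in J_k,\tag{1}$$

$$\mathbf c'\mathbf x-z=\sum_{F\in\mathscr F_d}e_F(\mathbf x)\Big[s_F+\sum_{j=1}^m\sum_{\mathbf t\in T_d}w_{Fj\mathbf t}\big(p_j-\chi_{Fj}(\mathbf t)\big)\Big],\qquad\mathbf x\in\{0,1\}^n.\tag{2}$$

Both sides of (2) are multilinear in $\mathbf x$ of degree at most $d$, so (2) is imposed by equating their coefficients. Since $|\mathscr F_d|\le(2n+1)^d$, this is a linear program of size polynomial in $m$ and $n$ for fixed $d$ and $k$. It is feasible: take $w=0$ and $z=\sum_i\min(c_i,0)$, and note that $\mathbf c'\mathbf x-z$ is a nonnegative combination of the $x_i$ and $1-x_i$.

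**Theorem 2.4.** *For every instance of $\mathscr{MP}$, we have $Z(1)\le Z(2)\le\dots\le Z_{\mathscr{MP}}$, and $Z(d)=Z_{\mathscr{MP}}$ for all sufficiently large $d$.*

**Proof.** A solution at level $d$ extends by zeros to level $d+1$, so the sequence is nondecreasing.

*Lower bound.* Let $(z,s,w)$ be a feasible solution, and let $\mathbf x$ be feasible for $\mathscr{MP}$. Fix $j$ and a face $F\in\mathscr F_d$ containing $\mathbf x$, and put $W=\sum_{\mathbf t}w_{Fj\mathbf t}$. If $W>0$, then by (1) the weights $w_{Fj\mathbf t}/W$ form a distribution valid for $j$. Hence

$$\sum_{\mathbf t\in T_d}w_{Fj\mathbf t}\,\chi_{Fj}(\mathbf t)\le\sum_{\mathbf t\in T_d\cap H_j(\mathbf x)}w_{Fj\mathbf t}\le p_jW.$$

The same holds trivially if $W=0$. Every bracket in (2) with $e_F(\mathbf x)=1$ is thus nonnegative, and $z\le\mathbf c'\mathbf x$.

*Exactness.* By Lemma 2.3, each infeasible point of $\{0,1\}^n$ has a witness with finite support in $\mathbb A^n$. Choose one for each such point, and let $d\ge n$ be large enough that $T_d$ contains all their supports. Fix a real number $z\le Z_{\mathscr{MP}}$. For each one-point face $F=\{\mathbf v\}$, proceed as follows.

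- If $\mathbf c'\mathbf v\ge z$, set $s_F=\mathbf c'\mathbf v-z$.
- If $\mathbf c'\mathbf v<z$, then $\mathbf v$ is infeasible. With $\mu$ its chosen witness and $j$ the corresponding index, set
$$w_{Fj\mathbf t}=\frac{z-\mathbf c'\mathbf v}{\mu(H_j(\mathbf v))-p_j}\;\mu(\{\mathbf t\}),\qquad\mathbf t\in T_d.$$

Set all other entries of $s$ and $w$ to zero. Then $s,w\ge0$, and (1) holds because witnesses are valid. In both cases the bracket belonging to $\{\mathbf v\}$ equals $\mathbf c'\mathbf v-z$, so (2) holds as well. Therefore $Z(d)\ge z$ for every real $z\le Z_{\mathscr{MP}}$. □

A linear program is a semidefinite program with diagonal matrices. We thus obtain the theorem of [14] without its assumptions.

**Corollary 2.5.** *The semidefinite programs (1)–(2) satisfy $Z(d)\uparrow Z_{\mathscr{MP}}$. For every $\varepsilon\ge0$, one of them has value between $Z_{\mathscr{MP}}-\varepsilon$ and $Z_{\mathscr{MP}}$.*

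## 3. Projected moment knowledge and rational scenarios

### 3.1. The projected model

Let $k\ge2$, and let $M_{jr}(\mathbf x)=\mathbb E[(\mathbf a_j'\mathbf x)^r]$ for $r=1,\dots,k$. These are polynomials in $\mathbf x$ with coefficients in $\mathbb D$. The proof of [14, Lemma 3.9] maximizes over all *scalar* distributions with these moments.

Accordingly, define $\mathscr{PP}$ like $\mathscr{MP}$, except that at the point $\mathbf x$ we let $\mu$ range over all distributions on $\mathbb R^n$ with $\int\phi\,d\mu=0$, where now

$$\phi(\mathbf t)=\big((\mathbf t'\mathbf x)^r-M_{jr}(\mathbf x)\big)_{r=1,\dots,k}.\tag{3}$$

This is the scalar model. Indeed, for $\mathbf x\ne0$ any random variable $\xi$ equals $\mathbf a'\mathbf x$ with $\mathbf a=\xi\mathbf x/(\mathbf x'\mathbf x)$, and for $\mathbf x=0$ the moments force $\xi=0$.

**Theorem 3.1.** *Theorem 2.4 holds for $\mathscr{PP}$ when (1) is replaced by*

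$$\sum_{\mathbf t\in T_d}w_{Fj\mathbf t}\big((\mathbf t'\mathbf x)^r-M_{jr}(\mathbf x)\big)=0,\qquad\mathbf x\in F\in\mathscr F_d,\quad 1\le j\le m,\quad 1\le r\le k.\tag{4}$$

**Proof.** Lemma 2.3 applies to the map (3), and the proof of Theorem 2.4 uses (1) in two places. For the lower bound, (4) says that the weights $w_{Fj\mathbf t}/W$ form an admissible distribution at each $\mathbf x\in F$. For exactness, a witness at $\mathbf v$ satisfies (4) on the face $\{\mathbf v\}$. □

The size remains polynomial for fixed $d$ and $k$. After substituting the fixed coordinates of $F$ and using $x_i^2=x_i$, condition (4) says that a multilinear polynomial of degree at most $k$ has zero coefficients.

### 3.2. Rational scenarios

Under interiority, a standard perturbation argument can replace Lemma 2.2.

**Lemma 3.2.** *If $0$ is interior to $\operatorname{conv}\phi(\mathbb R^n)$ and a witness exists, then there is one supported on finitely many points of $\mathbb Q^n$.*

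**Proof.** A convex subset of $\mathbb R^N$ has the same interior as its closure. Hence $\operatorname{conv}\phi(\mathbb Q^n)$ contains a closed ball of some radius $\rho>0$ about $0$.

Write $H=H_j(\mathbf x)$. Lemma 2.1 gives a finitely supported witness $\mu$. Choose $\delta>0$ with $\mu(H)>(1+\delta)p_j$. Rational points are dense in $H$, so we can move the atoms of $\mu$ to nearby rational points, keeping in $H$ those that lie there. This gives a distribution $\mu_1$ such that $\mu_1(H)\ge\mu(H)$ and $\mathbf r=\int\phi\,d\mu_1$ has norm at most $\delta\rho$.

Choose $\mu_2$ with finite rational support and $\int\phi\,d\mu_2=-\mathbf r/\delta$. Then $(\mu_1+\delta\mu_2)/(1+\delta)$ is a witness. □

**Corollary 3.3.** *An enumeration of $\mathbb Q^n$ may be used in place of one of $\mathbb A^n$:*

1. *in Theorem 2.4, if each $(\sigma_{j\kappa})_{\kappa\in J_k}$ is interior to the set of moment vectors of distributions on $\mathbb R^n$;*
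2. *in Theorem 3.1, if for each $j$ and each binary $\mathbf x\ne0$ the vector $(M_{jr}(\mathbf x))_{r=1}^k$ is interior to the set of moment vectors of distributions on $\mathbb R$.*

**Proof.** By Lemma 2.1, the hypotheses say that $0$ is interior to $\operatorname{conv}\phi(\mathbb R^n)$, so Lemma 3.2 replaces Lemma 2.3. The only remaining case is $\mathbf x=0$ in part 2. There $\phi\equiv0$, and the point mass at the origin is a witness whenever a witness exists. □

The hypothesis of part 2 is Assumption 3.8 of [14], with the constant zeroth moment omitted and with the point $\mathbf x=0$, where that assumption cannot hold, excluded.

## 4. Numerical example

We show that $\mathscr{MP}$ and $\mathscr{PP}$ can have different values. Take $n=2$, $m=1$, $k=4$, $\mathbf c=(1,1)$, $b=0$ and $p=1/200$. Prescribe the moments of $\mathbf a=(\cos\Theta-2,\ \sin\Theta-2)$, with $\Theta$ uniform on $[0,2\pi]$. The point $\mathbf x=0$ is infeasible in both models. For $\mathbf x\neq0$ the variable $\mathbf a'\mathbf x$ has a density, so no nonzero nonnegative polynomial in it has mean zero. The hypothesis of Corollary 3.3(2) therefore holds.

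Every valid distribution gives $\big((t_1+2)^2+(t_2+2)^2-1\big)^2$ mean zero. It is thus supported on a circle on which $t_1,t_2\le-1$. All nonzero $\mathbf x$ are feasible for $\mathscr{MP}$, and $Z_{\mathscr{MP}}=1$.

For $\mathscr{PP}$, let $\xi$ be symmetric, with $\xi^2=4$ with probability $1/99$ and $\xi^2=13/28$ otherwise. Its first four moments are $0,\frac12,0,\frac38$, the same as those of $\cos\Theta$ and $\sin\Theta$. Since $\mathbb P[\xi-2\ge0]=1/198>p$, the points $(1,0)$ and $(0,1)$ are infeasible. On the other hand, the quartic $g(y)=((y+4)^2-1)^2/225$ is nonnegative and is at least $1$ for $y\ge0$, while

$$\mathbb E[g(a_1+a_2)]=\mathbb E[\sin^2 2\Theta]/225=1/450<p.$$

Hence $(1,1)$ is feasible, and $Z_{\mathscr{PP}}=2$.

The lifted set of [14] describes the points $\mathbf x$ admitting a quartic majorant of $1_{[b,\infty)}$ whose mean at $\mathbf a'\mathbf x$ is at most $p$. Here $(1,1)$ is the only such point. Appending a sufficiently large ball constraint, as [14] allows, secures Putinar's condition, and that hierarchy then converges to $2$. The programs (1)–(2) reach the correct value $1$.
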